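# LOCAL LIMIT THEOREMS FOR SYMMETRIC STATISTICS AND MULTIPLE WIENER INTEGRALS

Claude

*Autonomous unpublished manuscript*

A completely degenerate square integrable statistic of order $k$ fluctuates on the scale $n^{k/2}$, and its limit is a multiple Wiener integral. We determine its distribution on the scale 1, for every $k\ge2$ and on any sample space, provided that the partition rank of the kernel exceeds an explicit constant depending on $k$. If the $k$th difference of the kernel is nonlattice, Stone's local limit theorem holds. If the statistic is integer valued up to a shift, Gnedenko's theorem holds with an arithmetic factor, which can be omitted if and only if the statistic equidistributes modulo every integer. Under an additional smoothness condition, the convergence holds in total variation. Prokhorov's criterion for such convergence does not carry over literally: a bounded kernel of order two can give an absolutely continuous law for all even $n$ and a singular law for all odd $n$.

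*Key words and phrases.* Symmetric statistic, U-statistic, multiple Wiener integral, local limit theorem, total variation, partition rank.

## 1. Outline of results.

**1.1** Let $X_1,X_2,\dots$ be independent, with a common law $\nu$ on a measurable space $\mathscr X$. For a symmetric function $g$ of $j$ arguments, let $\sigma_j^n(g)$ be the sum of $g(X_{i_1},\dots,X_{i_j})$ over $i_1<\dots<i_j\le n$. The function $g$ is *canonical* if its $\nu$-integral in any one argument vanishes. Constants count as canonical functions of order 0.

Fix $k\ge2$ and a canonical $h\in L^2(\nu^k)$. We study

$$T_n=\sigma_k^n(h)+\sum_{j=0}^{k-1}n^{(k-j)/2}\sigma_j^n(h_{j,n}),\tag{1.1}$$

where the $h_{j,n}$ are canonical and $h_{j,n}\to h_j$ in $L^2$. The principal case is $T_n=\sigma_k^n(h)$. Put $B_n=n^{k/2}$ and $h_k=h$. By the theorem of Rubin and Vitale [13], in the form given by Dynkin and Mandelbaum [8], $T_n/B_n$ converges in law to

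$$W=\sum_{j=0}^k\frac1{j!}I_j(h_j),\tag{1.2}$$

where $I_j$ is the multiple Wiener integral. This gives the probabilities of intervals whose length is comparable with $B_n$. Our subject is the probabilities of bounded intervals, of single points, and of arbitrary Borel sets.

**1.2** For $k=1$ these three questions are answered by the theorems of Stone [17], Gnedenko [9] and Prokhorov [12]. For $k=2$, Bentkus and Götze [2] obtained approximations of the distribution function with error $O(1/n)$, and concentration bounds of that order, under assumptions on moments and eigenvalues. An error $O(1/n)$ is as large as the probabilities that we wish to compute. Asymptotic formulas on the scale 1 are known for the values of polynomials at lattice points: see Birch [5] and Schmidt [16] for integral forms, and [3] for irrational quadratic forms. Bally and Caramellino [1] proved convergence in total variation for polynomial kernels under Doeblin's condition. Small-scale probabilities for U-statistics, with applications to permutations, are studied in [15]. We know of no earlier theorem of Stone's or Gnedenko's type for general canonical kernels of order $k\ge3$, or for $k=2$ under a second moment alone.

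**1.3** A *product* is a function $u(x_S)v(x_{S^c})$, where $u,v$ are square integrable and $S$ is a nonempty proper subset of $\{1,\dots,k\}$. The *rank* of $h$ is the least number of products, possibly with different sets $S$, whose sum is $h$ a.e. It is infinite if there is no such representation. This is the partition rank of [11]. For $k=2$ it is the number of nonzero eigenvalues. Our standing assumption is:

**1.3.A** *The rank of $h$ exceeds $(2r)^{k-1}$, where $r=18k2^k+1$.*

Let $Z_i=(X_i^0,X_i^1)$ be independent pairs with law $\nu^2$. The $k$th difference of $h$ is

$$\Delta h(Z_1,\dots,Z_k)=\sum_{\eta\in\{0,1\}^k}(-1)^{k-\eta_1-\dots-\eta_k}\,h(X_1^{\eta_1},\dots,X_k^{\eta_k}).$$

We call it *lattice* if it lies a.s. in $c\mathbb Z$ for some $c>0$.

**THEOREM 1.** *Assume 1.3.A.*

*(i) $W$ has a bounded continuous density $p$, and $\sup_xP\{x\le T_n\le x+1\}\le C/B_n$.*

*(ii) If $\Delta h$ is not lattice, then for every bounded interval $I$*

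$$\sup_x\big|B_nP\{T_n\in x+I\}-|I|\,p(x/B_n)\big|\to0.\tag{1.3}$$

*(iii) If $\Delta h$ is lattice, then (1.3) fails for some sequence (1.1) with $h_{j,n}\to0$.*

**THEOREM 2.** *Assume 1.3.A, and let $V_n=T_n-c_n$ be integer valued for some constants $c_n$. For every $\epsilon>0$ there is a positive integer $Q_0$ such that, for every positive multiple $Q$ of $Q_0$,*

$$\limsup_{n\to\infty}\ \sup_{m\in\mathbb Z}\Big|B_nP\{V_n=m\}-Q\,P\{V_n\equiv m\ (\mathrm{mod}\ Q)\}\;p\Big(\frac{m+c_n}{B_n}\Big)\Big|\le\epsilon.\tag{1.4}$$

*Consequently,*

$$\sup_m\big|B_nP\{V_n=m\}-p((m+c_n)/B_n)\big|\to0\tag{1.5}$$

*if and only if, for every $Q$, the law of $V_n$ modulo $Q$ tends to the uniform law.*

For Borel sets we need a smooth component. Put $\kappa=2^{k+3}$.

**1.3.B** *There are $m$, $C$ and probability measures $\mu_1,\dots,\mu_k\le C\nu^m$ on $\mathscr X^m$ such that the function*

$$F(y_1,\dots,y_k)=\sum_{i_1,\dots,i_k\le m}h(y_{1i_1},\dots,y_{ki_k}),\qquad y_j\in\mathscr X^m,$$

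*satisfies*

$$\Big|\int e^{i(\xi F+G_1+\dots+G_k)}\,d\mu_1\cdots d\mu_k\Big|\le C|\xi|^{-\kappa}$$

*for all $\xi\neq0$ and all real measurable $G_1,\dots,G_k$, where $G_j$ does not depend on $y_j$.*

For $k=1$ this condition would say that some convolution power of the law of $h(X_1)$ has a smooth component, which is Prokhorov's criterion.

**THEOREM 3.** *Assume 1.3.A and 1.3.B. The law of $T_n/B_n$ is the sum of a measure of mass $O(e^{-cn})$, $c>0$, and a measure whose density converges uniformly to $p$. In particular, $T_n/B_n\to W$ in total variation.*

All three theorems rest on one estimate. Realize the sample as $X_i=X_i^{\eta_i}$, where the $\eta_i$ are independent fair bits, independent of $Z=(Z_1,Z_2,\dots)$. Put

$$f_n(\xi)=Ee^{i\xi T_n},\qquad \psi_n(\xi)=E(e^{i\xi T_n}\mid Z),\qquad S_n(A)=E\sup_{\xi\in A}|\psi_n(\xi)|.$$

**LEMMA 1.** *Under 1.3.A, every Borel set $A$ contained in an interval of length 1 satisfies*

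$$B_n\int_A|f_n(\xi)|\,d\xi\le C\,S_n(A)^{1/2}.\tag{1.6}$$

*The constant depends only on $h$ and $\nu$.*

Thus, to show that a bounded set of frequencies contributes $o(1/B_n)$, it is enough to show that $\psi_n$ tends to zero on it, however slowly. This is why neither higher moments nor Diophantine conditions are needed.

**1.4** We give two applications and a counterexample.

**1.4.A** *Let the $X_i$ be uniform on $\mathbb R/\mathbb Z$. Let $V_n$ count the $k$-element subsets of $X_1,\dots,X_n$ whose sum lies in a given arc of length $\alpha\in(0,1)$. Then (1.5) holds with $c_n=-\alpha\binom nk$.*

**1.4.B** *Let $\mathscr X=\mathbb R^d$, and let $\nu$ dominate a positive multiple of Lebesgue measure on open balls $O_1,\dots,O_k$. Suppose that $h$ is $C^\infty$ near the closure of $O_1\times\dots\times O_k$ and has infinite rank on this product with respect to Lebesgue measure. Then $T_n/B_n\to W$ in total variation.*

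No smoothness is required of $h$ elsewhere, or of the $h_{j,n}$ anywhere.

**1.4.C** *Let $\nu$ be the law of an infinite sequence of independent fair signs, and let $h(x,y)=\sum_{s\ge1}2^{-s}x_sy_s$. The law of $\sigma_2^n(h)$ is absolutely continuous for every even $n\ge2$ and singular for every odd $n$.*

This kernel is bounded, canonical and of infinite rank. So absolute continuity for one sample size, or even for infinitely many, cannot replace 1.3.B.

**1.5** Some assumption on the rank is necessary. If $\mathscr X$ has three points, then $T_n$ is a function of two counts and has an atom of mass at least $c/n$. Hence (1.3) fails, although $\Delta h$ may be nonlattice. We have not tried to optimize the threshold in 1.3.A.

The results concern statistics of finite order with the normalization (1.1). The concentration bound in Theorem 1(i) holds, with the same proof, for arbitrary terms of order less than $k$. The asymptotic formulas are not claimed when those terms dominate, as they do for a U-statistic that is not completely degenerate.

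**1.6** Inequality (2.1) below is Weyl differencing, which Götze [10] applied to von Mises statistics. Bounding a product of two values of a characteristic function in terms of the difference of the frequencies is due to Bentkus and Götze [2], [3]. Rydin Myerson [14] developed this idea for forms of higher degree. The factor in (1.4) plays the role of the singular series in [5] and [16]. The concentration bound in groups used in 2.4 is of the type found in [18]. The induction in 2.6 is related to arguments in [6] and [7], and the differentiation argument in 0.1 to [4] and [16]. From [8] we take the use of the products $\prod(1+\phi(X_i)/\sqrt n)$ as generators. Here they separate the residues of a statistic from its Wiener limit.

## 2. Proofs.

**2.1** Let $F$ be a real function of $k$ independent random elements, and form $\Delta F$ using independent copies of them. Applying the Cauchy–Schwarz inequality $k$ times gives

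$$|Ee^{iF}|^{2^k}\le Ee^{i\Delta F}.\tag{2.1}$$

The operation $\Delta$ annihilates every term that omits one of the $k$ elements.

Given $Z$, the statistic $T_n$ is a multilinear polynomial of degree at most $k$ in $\eta_1,\dots,\eta_n$. Its coefficients of degree $k$ are

$$a_{i_1\dots i_k}=\Delta h(Z_{i_1},\dots,Z_{i_k}).$$

For $J\subset\{1,\dots,n\}$, let $M_J(\beta)$ be the supremum of $|E_\eta e^{iP(\eta)}|$ over all real multilinear polynomials $P$ in $(\eta_i)_{i\in J}$, of degree at most $k$, whose coefficients of degree $k$ are $\beta a_{i_1\dots i_k}$.

A *system* is a collection of $k$ disjoint sets of indices, called blocks. It has size $N$ if every block has $N$ elements. Restricting $i_j$ to the $j$th block defines a $k$-linear form $a(\cdot,\dots,\cdot)$. Let $\zeta_1,\dots,\zeta_k$ be vectors indexed by the blocks, with independent entries distributed as the difference of two fair bits. Each entry has characteristic function $\cos^2(x/2)$. Put

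$$w(\beta)=E\{e^{i\beta a(\zeta_1,\dots,\zeta_k)}\mid Z\}.$$

Condition on the bits outside the blocks and apply (2.1). For a system contained in $J$ we get

$$M_J(\beta)^{2^k}\le w(\beta),\qquad |\psi_n(\beta)|^{2^k}\le w(\beta).\tag{2.2}$$

**2.2** Put $\tau(\beta)=\min(|\beta|B_n,1/|\beta|)$.

**2.2.A** *For $\theta>0$, $|J|\ge\theta n$ and $0<b\le1$,*

$$E\sup_{b/2\le|\beta|\le b}M_J(\beta)\le C_\theta\,\tau(b)^{-9}.$$

We may assume that $\tau=\tau(b)$ is large. Define

$$N=\big\lfloor\min\{b^{-4/(2k-1)},\,n(bB_n)^{-1/k}\}\big\rfloor,\qquad \lambda=bN^{k/2}.$$

Then

$$c\,\tau^{1/(2k)}\le\lambda\le N^{1/4},\qquad n/N\ge\tau^{1/k}.\tag{2.3}$$

*Choice of a system.* By 1.3.A and subsection 0.1 of the Appendix, there are bounded functions $u_{j,s}$, $2\le j\le k$, $1\le s\le r$, such that

$$v_\alpha(x)=\int h(x,x_2,\dots,x_k)\prod_{j=2}^ku_{j,\alpha_j}(x_j)\,\nu(dx_j),\qquad \alpha\in\{1,\dots,r\}^{k-1},\tag{2.4}$$

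are linearly independent. Choose bounded $u_{1,\gamma}$ with $\int u_{1,\gamma}v_\alpha\,d\nu=\delta_{\gamma\alpha}$. For a function $u$, let $\tilde u$ be the vector with entries $(u(X_i^1)-u(X_i^0))/2$. For a system of size $N$, consider the matrix

$$\Gamma_{\gamma\alpha}=N^{-k}a(\tilde u_{1,\gamma},\tilde u_{2,\alpha_2},\dots,\tilde u_{k,\alpha_k}).$$

Since $h$ is canonical, $E\Gamma$ is the identity. The entries have variance $O(1/N)$. Let $\|a\|$ be the Euclidean norm of the array of coefficients. For a suitable constant $L$ and all large $N$, with probability at least $1/2$,

$$\|a\|^2\le LN^k,\qquad \|\Gamma-\mathrm{Id}\|_{\rm op}\le1/4.$$

Call such a system good. The set $J$ contains $\lfloor\theta n/(kN)\rfloor$ disjoint systems, and these are independent. By (2.3), the probability that none is good is $O(\tau^{-9})$.

Fix a good system. From each block delete every index for which the coefficients carrying that index have sum of squares greater than $L'N^{k-1}$. At most $NL/L'$ indices leave each block. By the Cauchy–Schwarz inequality, each entry of $\Gamma$ changes by $O(L/\sqrt{L'})$. We choose the constant $L'$ so that $\|\Gamma-\mathrm{Id}\|_{\rm op}\le1/2$ after the deletion, and estimate $w(\beta)$ for the reduced system.

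*Passage to Gaussian variables.* Let $d_i$ be the coefficient of $\zeta_{1i}$ in $a(\zeta_1,\dots,\zeta_k)$. The expectation over $\zeta_1$ is

$$\prod_i\cos^2(\beta d_i/2)\le\exp\Big(-\frac{\beta^2}4\sum_id_i^2\Big)+1\{\max_i|\beta d_i|>\pi\}.$$

The first term on the right is the expectation obtained by replacing $\zeta_1$ with a centered Gaussian vector of covariance $\frac12\mathrm{Id}$. Iterating Khintchine's inequality gives $E(|d_i|^q\mid Z)\le C_qN^{(k-1)q/2}$. Also $|\beta|N^{(k-1)/2}\le N^{-1/4}$ by (2.3). Taking $q=r+3$, we see that the second term has conditional mean at most

$$CN^{1-q/4}\le C\lambda^{-(r-1)}.$$

The moment bound also holds when some blocks are already Gaussian. We may therefore repeat this step for all the blocks and obtain

$$w(\beta)\le E\{e^{i\beta a(g_1,\dots,g_k)}\mid Z\}+C\lambda^{-(r-1)},$$

where the $g_j$ are independent centered Gaussian vectors of covariance $\frac12\mathrm{Id}$.

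*The Gaussian estimate.* Integrating over $g_j$ first shows that the last expectation does not decrease when the covariance of $g_j$ is decreased. Replace each $g_j$ by $cN^{-1/2}\sum_s\omega_{js}\tilde u_{j,s}$, where $c$ is a small constant and the $\omega_j$ are independent standard Gaussian vectors. They have dimension $r^{k-1}$ for $j=1$ and $r$ for $j\ge2$. The form becomes

$$c^kN^{k/2}\langle\omega_1,\Gamma(\omega_2\otimes\dots\otimes\omega_k)\rangle.$$

Integration over $\omega_1$ bounds its characteristic function at $\beta$ by

$$E\exp\Big(-c'\lambda^2\prod_{j=2}^k|\omega_j|^2\Big)\le C\lambda^{-(r-1)}\prod_{j=2}^kE|\omega_j|^{-(r-1)}\le C'\lambda^{-(r-1)}.$$

By (2.2) and (2.3), $M_J(\beta)\le C\lambda^{-18k}\le C'\tau^{-9}$ throughout $b/2\le|\beta|\le b$. This proves 2.2.A.

**2.3** We deduce an inequality for products.

**2.3.A** *For every $q\ge1$ there are random variables $\Xi_{q,n}\ge1$, with $\sup_nE\,\Xi_{q,n}<\infty$, such that for all real $\xi_1,\dots,\xi_q$*

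$$|\psi_n(\xi_1)\cdots\psi_n(\xi_q)|\le\Xi_{q,n}\,\tau(\xi_1+\dots+\xi_q)^{-8}.$$

Keep $Z$ fixed and take independent copies $\eta^{(1)},\dots,\eta^{(q)}$ of $\eta$. Let $J$ be the set of indices at which all the copies agree. Given $J$ and the bits outside $J$, the common bits on $J$ are independent and fair. As a polynomial in them, $\sum_s\xi_sT_n(\eta^{(s)})$ has leading coefficients $(\sum_s\xi_s)a_{i_1\dots i_k}$. Hence

$$|\psi_n(\xi_1)\cdots\psi_n(\xi_q)|\le E_JM_J(\xi_1+\dots+\xi_q).$$

Put

$$\Xi_{q,n}=1+2^8\sum_b\tau(b)^8\,E_J\sup_{b/2\le|\beta|\le b}M_J(\beta),$$

where $b$ runs over the powers of 2 in $[1/B_n,1]$. The required inequality follows, being trivial when $\tau\le1$.

The set $J$ is independent of $Z$, and $P\{|J|<2^{-q}n\}\le e^{-c_qn}$. Since $\tau\le B_n^{1/2}$, this probability is $O(\tau^{-9})$. So 2.2.A gives $E\,\Xi_{q,n}\le1+C_q\sum_b\tau(b)^{-1}\le1+4C_q$. This proves 2.3.A.

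We now prove Lemma 1. Write $\Xi=\Xi_{2,n}$, let $0<\delta\le1$, and put $s=(\Xi/\delta^2)^{1/8}$. Suppose that $|\psi_n|\ge\delta$ at both $\xi$ and $\xi'$. Applying 2.3.A to $\xi$ and $-\xi'$ gives

$$|\xi-\xi'|\le s/B_n\qquad\text{or}\qquad|\xi-\xi'|\ge1/s.$$

Cover $A$ by at most $3s$ intervals of length $1/(2s)$. In each of them the set $\{|\psi_n|\ge\delta\}$ has diameter at most $s/B_n$. Its measure in $A$ is therefore at most $3\Xi^{1/4}\delta^{-1/2}/B_n$. Integration over $\delta$ yields

$$B_n\int_A|\psi_n|\le6\,\Xi^{1/4}\big(\sup_A|\psi_n|\big)^{1/2}.$$

Since $|f_n|\le E|\psi_n|$, the Cauchy–Schwarz inequality gives (1.6).

**2.4** Next we locate the frequencies at which $\psi_n$ can stay large. Let $\rho_N(\xi)=Ew(\xi)$ for a system of size $N$. The expectation over any one $\zeta_j$ is a product of factors in $[0,1]$. Hence $Ew$ is nonnegative and does not increase when a block is enlarged. Put $\rho=\lim_N\rho_N$.

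Average (2.2) over $\lfloor n/(kN)\rfloor$ disjoint systems. By the law of large numbers for bounded continuous random functions, the average of the $w$ tends to $\rho_N$ uniformly on a compact set $A$. The $\rho_N$ are continuous and decrease, so $\sup_A\rho_N\to\sup_A\rho$. Therefore

$$\limsup_nS_n(A)\le\big(\sup_A\rho\big)^{1/2^k}\qquad\text{for compact }A.\tag{2.5}$$

**2.4.A** *For every $\delta>0$ there is a positive integer $Q(\delta)$ such that $\rho(\xi)\ge\delta$ implies $Q(\delta)\,\xi\,\Delta h\in2\pi\mathbb Z$ a.s.*

Let $\mathbb G$ be the group of measurable maps $\mathscr X^2\to\mathbb R/2\pi\mathbb Z$, identified when they agree $\nu^2$-a.e. Regard $\xi\Delta h(\cdot,Z_2,\dots,Z_k)$ as a $\mathbb G$-valued kernel with $k-1$ arguments. Let $\mathscr L$ be the corresponding form in $\zeta_2,\dots,\zeta_k$. Letting the size of the first block tend to infinity gives

$$\rho(\xi)\le P\{\mathscr L=0\text{ in }\mathbb G\},\tag{2.6}$$

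whatever the sizes of the other blocks.

We need a bound for linear forms. Suppose that $N\ge1$ of the elements $g_i\in\mathbb G$ have order greater than $d$, infinite order being allowed. Then

$$P\Big\{\sum\zeta_ig_i=0\Big\}\le1/d+C/\sqrt N.\tag{2.7}$$

Indeed, the probability equals $\int\prod_i\frac12(1+\operatorname{Re}\chi(g_i))\,d\chi$, the integral being over the dual of the group generated by the $g_i$. Keep the $N$ specified factors and apply Hölder's inequality. The result is at most the largest of the probabilities $P\{(\zeta_1+\dots+\zeta_N)g_i=0\}$ over these $N$ elements. Unimodality of the binomial law gives (2.7).

We claim that for all $j\ge0$, $D\ge1$ and $\epsilon>0$ there is an integer $D'$ with the following property. If a $\mathbb G$-valued kernel with $j$ arguments has order greater than $D'$ with positive probability, then its form satisfies $P\{\operatorname{ord}\mathscr L\le D\}<\epsilon$ for some block sizes.

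For $j=0$ take $D'\ge D$. For the induction step, take $D_1\ge3D^2/\epsilon$, and let $D'$ correspond to $(j-1,D_1,\epsilon/3)$. Write $\mathscr L=\sum_i\zeta_i\mathscr L'(Z_i)$, where $i$ runs over the first block. By the induction hypothesis and countability, one choice of the other block sizes gives

$$P\{\operatorname{ord}\mathscr L'(z)\le D_1\}<\epsilon/3$$

for all $z$ in a set of positive measure. By Fubini's theorem, outside an event of probability at most $\epsilon/3$, the set $\{z:\operatorname{ord}\mathscr L'(z)>D_1\}$ has positive measure. The number of $Z_i$ in this set then tends to infinity with the size of the first block. Apply (2.7) to $l\mathscr L$, $1\le l\le D$, with $d=D_1/D$. The upper limit of $P\{\operatorname{ord}\mathscr L\le D\}$ is at most $\epsilon/3+D^2/D_1<\epsilon$. This proves the claim.

Take $j=k-1$, $D=1$ and $\epsilon=\delta$. By (2.6), statement 2.4.A holds with $Q(\delta)=D'!$.

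**2.5** We prove Theorem 1. Let $f(s)=Ee^{isW}$, so that $f_n(s/B_n)\to f(s)$. Lemma 1 gives $B_n\int_{-1}^1|f_n|\le C$. By Fatou's lemma $f$ is integrable, so $p$ exists and is bounded and continuous. Esseen's inequality $\sup_xP\{x\le T_n\le x+1\}\le C\int_{-1}^1|f_n|$ completes (i).

Suppose that $\Delta h$ is not lattice. By 2.4.A, $\rho(\xi)=0$ for $\xi\ne0$. Fix $K,t>1$. By (2.5), $S_n(\{1/t\le|\xi|\le K\})\to0$. By 2.3.A with $q=1$,

$$S_n(\{t/B_n\le|\xi|\le1/t\})\le Ct^{-8}.$$

Apply Lemma 1 on these two sets and dominated convergence on $|\xi|\le t/B_n$. Letting $n\to\infty$ and then $t\to\infty$, we obtain

$$\int_{|s|\le KB_n}|f_n(s/B_n)-f(s)|\,ds\to0.\tag{2.8}$$

Let $g$ be continuous and integrable, with compactly supported Fourier transform. By (2.8) and Fourier inversion,

$$\sup_x\Big|B_nEg(T_n-x)-p(x/B_n)\int g\Big|\to0.$$

The indicator of $I$ lies between two such functions whose integrals are arbitrarily close to $|I|$, for example the Beurling–Selberg functions. This proves (ii).

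Now let $\Delta h\in c\mathbb Z$ a.s. Fix typical values of $X_1^0,\dots,X_k^0$. Then $h$ is a.e. congruent modulo $c$ to a sum of functions of fewer than $k$ arguments. Summing over ordered $k$-tuples gives

$$k!\,\sigma_k^n(h)\equiv\sum_{j<k}\sigma_j^n(g_{j,n})\pmod c$$

with symmetric measurable $g_{j,n}$. For $j=k-1,\dots,0$ in turn, reduce $g_{j,n}$ modulo $c$ to a function with values in $[0,c)$. Keep its canonical part, and absorb the rest of its Hoeffding decomposition in the terms of lower order. The congruence is preserved, and the new $g_{j,n}$ are canonical and bounded by $2^kc$. Thus

$$T_n=\sigma_k^n(h)-\frac1{k!}\sum_{j<k}\sigma_j^n(g_{j,n})$$

has the form (1.1) with $h_{j,n}\to0$. It lies in $(c/k!)\mathbb Z$, so (1.3) fails for short intervals. This proves (iii).

**2.6** Theorem 2 requires the asymptotic independence of the residues of $V_n$ from $T_n/B_n$. We begin with a statement about bits. Put $\varepsilon_i=2\eta_i-1$, and let $E_z$ denote expectation under the density $\prod_i(1+z_i\varepsilon_i)$.

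**2.6.A** *Fix $j$, $Q$ and $M$. Let $\omega=e^{2\pi iP(\eta)/Q}$, where $P$ is a multilinear polynomial of degree at most $j$ with integer coefficients. Then $E_z\omega-E_0\omega\to0$ as $\|z\|_\infty\to0$, uniformly in $P$, in the number of variables, and in $z$ with $\sum z_i^2\le M$.*

We use induction on $j$, for all $M$ simultaneously. The cases $j=0$ and $Q=1$ are trivial. Take $Q$ copies of $\eta$, let $J$ be the set where they all agree, and put $\Omega=\prod_s\omega(\eta^{(s)})$. Let $\mu$ have density

$$\prod_i\big(1+2^{Q-1}z_i\,\varepsilon_i^{(1)}1\{i\in J\}\big)$$

with respect to the uniform law of the copies. This change of measure does not affect $J$ or the bits outside $J$. Given these, the common bits are independent with biases $2^{Q-1}z_i$. As a polynomial in the common bits, $\sum_sP(\eta^{(s)})$ has its coefficients of degree $j$ divisible by $Q$. The induction hypothesis therefore gives

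$$E_\mu\Omega-(E_0\omega)^Q\to0.\tag{2.9}$$

We have $E_\mu\varepsilon_i^{(s)}=z_i$. Let $\mu'$ make all the bits independent with these means, and let $\chi_{is}$ be the bits standardized under $\mu'$. Then

$$\frac{d\mu}{d\mu'}=\prod_i\Big(1+\sum_{S\subset\{1,\dots,Q\},\ |S|\ge2}c_{iS}\prod_{s\in S}\chi_{is}\Big),\qquad|c_{iS}|\le C_Q\|z\|_\infty.$$

Let $\hat\omega(A)$ be the coefficients of $\omega$ in the orthonormal basis of products of standardized bits, so that $\sum_A|\hat\omega(A)|^2=1$. Expanding the density gives

$$E_\mu\Omega-(E_z\omega)^Q=\sum_{(D_S)}\ \prod_S\prod_{i\in D_S}c_{iS}\ \prod_{s=1}^Q\hat\omega(A_s),\qquad A_s=\bigcup_{S\ni s}D_S.$$

Here $(D_S)_{|S|\ge2}$ runs over families of disjoint index sets, not all empty.

Regard $g_s=2^{-Q|A_s|}|\hat\omega(A_s)|$ as a function of $(D_S)_{S\ni s}$, equal to zero unless these sets are disjoint. A set $A$ arises from at most $2^{Q|A|}$ such families, so $\sum g_s^2\le1$. Put $\ell=\sum|D_S|\ge1$. Since $\sum|A_s|\le Q\ell$, for small $\|z\|_\infty$ each term above has modulus at most

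$$(2^{Q^2}C_Q\|z\|_\infty)^\ell\prod_sg_s\le C_Q'\|z\|_\infty\prod_sg_s.$$

Every summation variable $D_S$ occurs in at least two of the $g_s$. Applying the Cauchy–Schwarz inequality to one variable at a time gives $\sum\prod_sg_s\le1$. Together with (2.9), this shows that

$$|(E_{tz}\omega)^Q-(E_0\omega)^Q|\le\epsilon\qquad(0\le t\le1),$$

where $\epsilon\to0$ with the stated uniformity. The continuous path $t\mapsto E_{tz}\omega$ thus lies in a union of $Q$ discs of radius $\epsilon^{1/Q}$. Its diameter is at most $2Q\epsilon^{1/Q}$. This proves 2.6.A.

**2.6.B** *In the setting of Theorem 2, let $\omega_n=e^{2\pi ilV_n/Q}$ with fixed integers $l$ and $Q\ge1$. For every real $s$,*

$$E\,\omega_ne^{isT_n/B_n}-f(s)\,E\omega_n\to0.$$

For almost every $Z$, the polynomial $V_n(\eta)$ takes integer values on $\{0,1\}^n$, and so has integer coefficients. For bounded $\phi$ with $\int\phi\,d\nu=0$, put

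$$L_n(\phi)=\prod_{i\le n}\big(1+\phi(X_i)/\sqrt n\big),\qquad G_n(\phi)=E\,\omega_nL_n(\phi).$$

With $m_i=(\phi(X_i^0)+\phi(X_i^1))/2$ we can write

$$1+\phi(X_i)/\sqrt n=(1+m_i/\sqrt n)(1+z_i\varepsilon_i),$$

where $z_i$ depends only on $Z_i$ and is uniformly $O(n^{-1/2})$. For large $n$, the weight $\prod(1+m_i/\sqrt n)$ is positive with mean 1. By 2.6.A, dropping the factors $1+z_i\varepsilon_i$ changes $G_n(\phi)$ by $o(1)$. Integrating out the unselected member of each pair then gives

$$G_n(\phi)=G_n(\phi/2)+o(1).$$

On the other hand,

$$|G_n(2^{-j}\phi)-G_n(0)|^2\le\operatorname{Var}L_n(2^{-j}\phi)\le\exp\Big(4^{-j}\int\phi^2d\nu\Big)-1.$$

Iterating and letting $j\to\infty$, we conclude that

$$E(\omega_n-E\omega_n)L_n(\phi)\to0.\tag{2.10}$$

By Theorem 1 of [8] and the Cramér–Wold device, $T_n/B_n$ and any finite number of the $L_n(\phi)$ converge jointly to $W$ and the exponentials $\exp(I_1(\phi)-\frac12\int\phi^2d\nu)$. These exponentials span a dense subspace of the square integrable functionals of the $I_1(\phi)$, and $e^{isW}$ is such a functional. Each sequence $L_n(\phi)$ is bounded in $L^2$, hence uniformly integrable. Therefore

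$$\lim_nE\Big|e^{isT_n/B_n}-\sum_jb_jL_n(\phi_j)\Big|$$

can be made arbitrarily small by the choice of a finite linear combination. Now 2.6.B follows from (2.10).

**2.7** We prove Theorem 2. The variable $\Delta h$ is integer valued, being a coefficient of $V_n(\eta)$. It is not a.s. zero, since its conditional mean given the $X_i^1$ is $h$. Let $d$ be the greatest common divisor of its atoms. Given $\delta>0$, let $Q$ be a multiple of $Q_0=d\,Q(\delta)$. By 2.4.A, $\rho<\delta$ outside $(2\pi/Q)\mathbb Z$.

Fix a large $t$. In the formula

$$B_nP\{V_n=m\}=\frac{B_n}{2\pi}\int_{\mathbb R/2\pi\mathbb Z}e^{-i\xi m}Ee^{i\xi V_n}\,d\xi$$

write $\xi=2\pi l/Q+\beta$ with $|\beta|\le\pi/Q$, and distinguish three ranges.

(a) $|\beta|\ge1/t$. By (2.5) and Lemma 1, the contribution is at most $C\delta^{1/2^{k+1}}+o(1)$ in modulus, where $C$ is independent of $Q$ and $t$.

(b) $t/B_n\le|\beta|\le1/t$. The function $|\psi_n|$ has period $2\pi$. Apply 2.3.A to the frequency $\xi-2\pi l$ and $Q-1$ copies of $\xi$. Their sum is $Q\beta$, so

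$$|\psi_n(\xi)|^Q\le\Xi_{Q,n}\,\tau(Q\beta)^{-8}\le\Xi_{Q,n}(Q/t)^8.$$

By Lemma 1, the contribution is at most $C_Q\,t^{-4/Q}$.

(c) $|\beta|\le t/B_n$. By 2.6.B and dominated convergence, the contribution is, uniformly in $m$,

$$\sum_{l=0}^{Q-1}Ee^{2\pi il(V_n-m)/Q}\cdot\frac1{2\pi}\int_{-t}^te^{-is(m+c_n)/B_n}f(s)\,ds+o(1).$$

The sum over $l$ equals $Q\,P\{V_n\equiv m\ (\mathrm{mod}\ Q)\}$.

Letting $n\to\infty$ and then $t\to\infty$ gives (1.4) with $\epsilon=C\delta^{1/2^{k+1}}$. Hence equidistribution modulo every $Q$ implies (1.5).

Conversely, assume (1.5). Summing over the $m$ in one residue class with $|m+c_n|\le KB_n$ shows that the probability of the class has lower limit at least $Q^{-1}\int_{-K}^Kp$. This holds for every $K$ and every class, so each of these probabilities tends to $1/Q$.

**2.8** We prove Theorem 3. For some $\theta\in(0,1)$, the measure $\nu^m$ is a mixture in which $\mu_j$ has weight $\theta$. In a system of size $N$, divide the $j$th block into groups of $m$ indices, ignoring any remainder. Call a group special if all its entries of $\zeta_j$ equal 1 and its variables $X_i^1$ are drawn from the component $\mu_j$. Except with probability $Ce^{-cN}$, every block contains a special group.

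Condition on everything except the values of the $X_i^1$ in the first special group of each block. Then $a(\zeta_1,\dots,\zeta_k)$ is $F$ plus terms that each omit one of these groups. So 1.3.B gives

$$\rho_N(\xi)\le C|\xi|^{-\kappa}+Ce^{-cN}.\tag{2.11}$$

In particular $\Delta h$ is not lattice, since otherwise $\rho_N$ would equal 1 on an arithmetic progression. Hence (2.8) holds.

The same splitting, applied to the sample $X_1,\dots,X_n$ itself, gives events $H_n$ with

$$P(H_n^c)\le Ce^{-cn},\qquad|E(e^{i\xi T_n};H_n)|\le C|\xi|^{-\kappa}.\tag{2.12}$$

For an integer $2\le l\le n^k$, take $N=\lceil C_1\log l\rceil$, with $C_1$ so large that $\rho_N\le Cl^{-\kappa}$ on $[l,l+1]$. For large $n$, a system of this size fits in the sample. Its function $w$ is nonnegative and has Lipschitz constant at most $\sum|a_{i_1\dots i_k}|$, whose mean is $O(N^k)$. Using a grid of mesh $l^{-\kappa/2}$, we get

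$$E\sup_{[l,l+1]}w\le C\,l^{-\kappa/2}(\log l)^k.$$

By (2.2), Jensen's inequality and Lemma 1,

$$B_n\int_l^{l+1}|f_n|\le C\big(l^{-\kappa/2}(\log l)^k\big)^{1/2^{k+1}}\le C'l^{-3/2}.$$

This bound is summable, and $|f_n|$ is even. Therefore (2.8) remains true with $K=n^k$.

By (2.12), replacing $f_n(\xi)$ with $E(e^{i\xi T_n};H_n)$ has a negligible effect on that integral, and the frequencies $|\xi|>n^k$ then contribute $o(1)$. Thus $E(e^{isT_n/B_n};H_n)\to f(s)$ in $L^1(ds)$. Fourier inversion gives the uniform convergence of the densities, and Scheffé's lemma gives convergence in total variation.

**2.9** To prove 1.4.A, write $h=g(x_1+\dots+x_k)$, where $g$ is the indicator of the arc minus $\alpha$. This kernel is canonical. In the Fourier basis it is a diagonal tensor with infinitely many nonzero entries. The partition rank of a finite diagonal tensor equals the number of its nonzero entries [11], so $h$ has infinite rank.

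In (2.6) we have $\mathscr L(x^0,x^1)=\xi(u(x^1)-u(x^0))$, where $u$ is a signed sum of translates of the indicator. The jump points of these translates are a.s. distinct. If none of $\zeta_2,\dots,\zeta_k$ is the zero vector, then $u$ has a jump of size 1, and $\mathscr L\ne0$ for $\xi\notin2\pi\mathbb Z$. For such $\xi$ we get $\rho(\xi)\le(k-1)2^{-N}$ for every $N$. By (2.5), $f_n(\xi)\to0$. Hence $V_n$ equidistributes modulo every integer, and Theorem 2 applies.

Statement 1.4.B follows from Theorem 3 and subsection 0.2 of the Appendix.

To prove 1.4.C, let $R_s$ be the sum of the $s$th signs of the $n$ observations. Put $D_s=R_s^2/4$ for even $n$, and $D_s=(R_s^2-1)/8$ for odd $n$. The $D_s$ are independent, identically distributed, bounded integers, and $\sigma_2^n(h)$ is a nonconstant affine function of $U=\sum2^{-s}D_s$.

The law of $U$ modulo 1 is invariant and ergodic under doubling, since it is a factor of a Bernoulli shift. It is therefore either uniform or singular. Its $m$th Fourier coefficient is $\prod_{s\ge1}Ee^{2\pi imD_1/2^s}$.

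For even $n$, the parity of $D_1$ is uniform. For every $m\ne0$ one factor vanishes, so $U$ is absolutely continuous.

For odd $n$, take $m=1$. The factors tend to 1 geometrically, so it suffices to show that none is zero. A primitive $2^s$th root of unity has minimal polynomial $x^{2^{s-1}}+1$. If the $s$th factor vanished, the residues $0$ and $2^{s-1}$ of $D_1$ modulo $2^s$ would be equally likely. With $M=2^{s+2}$, these residues correspond to $R_1\equiv\pm1$ and $R_1\equiv\pm(1+M/2)$ modulo $M$. But $R_1$ is symmetric, and

$$P\{R_1\equiv1\}-P\{R_1\equiv1+M/2\}=\frac2M\sum_{0<l<M,\ l\text{ odd}}\cos^{n+1}\frac{2\pi l}M>0.$$

Thus the first Fourier coefficient is nonzero, and $U$ is singular.

## APPENDIX

**0.1** *Let $h$ be square integrable on a product of $k$ probability spaces, and let $r\ge1$ be arbitrary. If the rank of $h$ exceeds $(2r)^{k-1}$, then the functions $v_\alpha$ of (2.4) are linearly independent for some bounded $u_{j,s}$.*

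Independence is an open condition on $u=(u_{j,s})$ in $L^2$, so it suffices to find square integrable $u_{j,s}$. Suppose that there are none. Choose a maximal set $\Lambda$ of multi-indices such that $(v_\beta)_{\beta\in\Lambda}$ is independent at some point $u^0$, and choose $\alpha\notin\Lambda$. Near $u^0$, maximality gives

$$v_\alpha(u)=\sum_{\beta\in\Lambda}c_\beta(u)\,v_\beta(u).$$

Let $(e_\gamma)$ be biorthogonal to $(v_\beta(u^0))$. By Cramer's rule, each $c_\beta$ is a smooth function of the finitely many numbers $\langle e_\gamma,v_{\beta'}(u)\rangle$.

Replace $u^0_{j,\alpha_j}$ by $u^0_{j,\alpha_j}+t_jw_j$, and apply $\partial_{t_2}\cdots\partial_{t_k}$ at zero. The left side becomes the integral of $h$ against $w_2\otimes\dots\otimes w_k$. On the right we use Leibniz's rule. Since $\beta\ne\alpha$, the function $v_\beta$ is independent of some $t_j$. So in every surviving term at least one derivative falls on $c_\beta$.

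A mixed derivative of $v_\beta$, or of $\langle e_\gamma,v_{\beta'}\rangle$, is the integral of a square integrable kernel against the corresponding $w_j$. By the chain rule the same is true of $c_\beta$. Each surviving term is therefore given by a product in the sense of 1.3. There are at most $|\Lambda|2^{k-1}\le(2r)^{k-1}$ terms, a contradiction.

**0.2** *The hypotheses of 1.4.B imply 1.3.A and 1.3.B.*

A finite representation of $h$ in $L^2(\nu^k)$ would restrict to one on $O_1\times\dots\times O_k$. So 1.3.A holds.

By Poincaré's inequality, there are bounded operators $K_l$ on $L^2(O_j)$ such that a smooth function $u$ minus its average equals $\sum_lK_l\partial_lu$. Apply this in each argument of $h$. Tensor products of bounded operators do not increase rank, and a function that omits an argument has rank at most 1. Hence some mixed derivative $g=\partial_{1,l_1}\cdots\partial_{k,l_k}h$ has infinite rank on the product of the balls.

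Apply 0.1 to $g$ with $r'=2^k\kappa+1$ in place of $r$. Approximate the test functions by continuous ones, and the integrals by Riemann sums. We obtain points $y^0_{ji}\in O_j$, $i\le m$, and $r'$-dimensional subspaces $\mathscr V_2,\dots,\mathscr V_k\subset\mathbb R^m$, such that the array

$$\big(g(y^0_{1i_1},\dots,y^0_{ki_k})\big)$$

defines an injective map $\mathscr V_2\otimes\dots\otimes\mathscr V_k\to\mathbb R^m$. Put $\mathscr V_1=\mathbb R^m$.

Let a vector $t_j\in\mathscr V_j$ move the point $y^0_{ji}$ by $t_{ji}$ along coordinate $l_j$. Complete $t_j$ to affine coordinates $(t_j,z_j)$ on $(\mathbb R^d)^m$. Let $\mu_j$ make $t_j$ and $z_j$ independent, with smooth densities supported in small balls about zero. Then $\mu_j\le C\nu^m$.

Condition on the $z_j$. Let $\tilde F(t_1)$ be the difference of $F$ in the variables $t_2,\dots,t_k$, formed with independent copies $t_j'$. Put $\lambda=\prod_{j\ge2}|t_j-t_j'|$. The gradient of $\tilde F$ is obtained by applying an average of arrays close to the one above to $\bigotimes_{j\ge2}(t_j-t_j')$. If the supports are small enough, then $|\nabla\tilde F|\ge c\lambda$. Every derivative of $\tilde F$ is $O(\lambda)$. Repeated integration by parts gives

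$$|E_{t_1}e^{i\xi\tilde F}|\le C(|\xi|\lambda)^{-(r'-1)}.$$

Each $t_j-t_j'$, $j\ge2$, has a bounded density in dimension $r'$, so $E\lambda^{-(r'-1)}<\infty$. By (2.1),

$$\big|E(e^{i(\xi F+G_1+\dots+G_k)}\mid z_1,\dots,z_k)\big|^{2^k}\le E|E_{t_1}e^{i\xi\tilde F}|^2\le C|\xi|^{-2^k\kappa},$$

uniformly in the $z_j$ and the $G_j$. This gives 1.3.B.
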